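# Online Crowd Learning with Bounded Regret against the First Best

Claude

*Autonomous unpublished manuscript*

***Abstract*—A crowdsourcing platform that cannot check answers must pay workers whose accuracy, cost, and effort it does not see. We ask how much it loses against an omniscient platform that hires the best team for every task and pays only that team's cost. We study binary tasks and $N\ge2$ risk-neutral workers who stay for a known horizon of $T$ tasks and do not discount. Accuracy–cost pairs are drawn i.i.d. from an unknown distribution, costs lie in a known positive interval, and an effortless answer has a known accuracy above one half. We give a mechanism with nonnegative, bounded, deferred rewards in which honest play is an exact equilibrium for every distribution. Its total regret is at most a constant per worker, independent of $T$ and of the distribution. In large enough crowds, honest play is the only outcome if workers break ties toward honesty. We also show that bounded regret can be impossible, even with a known distribution, if workers learn each true answer, if effortless answers are uninformative, or if costs can be zero.**

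## I. Introduction

### A. Motivations

Platforms buy human judgment on a large scale. Annotators label training data, moderators flag posts, and raters compare the outputs of language models. The answers often cannot be checked, which makes this a problem of *information elicitation without verification* (IEWV). The standard remedy is to reward agreement with peers [3].

Huang, Yu, Huang, and Berry [1], [2] studied a platform that faces this problem repeatedly and does not know how accurate its workers are. The mechanism of [1] asks workers for their accuracy levels and rewards them by majority voting. The analysis assumes a common effort cost, uses an approximate equilibrium, and bounds the error of the estimated accuracy distribution. That estimate is a means to an end, and [1] names two further goals. One is to measure regret by the platform's tradeoff between quality and rewards. The other is to let workers differ in cost as well as accuracy.

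Other guarantees for learning in IEWV grow with the horizon. Liu and Chen [4], [5] learn the best reward level when costs vary. Han, Simchi-Levi, Tan, and Zhao [6] obtain $\tilde O(N\sqrt T)$ regret for myopic workers with a common cost. Their matching lower bound concerns myopic workers and an unknown signal law, so it does not apply to our model.

Dynamic mechanism design offers several related results. Under limited liability and without a prior, Chassang and Kapon [7] approximate the pivot mechanism, and Braverman, Schneider, and Weinberg [8] approximate a second-best revenue benchmark. Both allow more general type sequences than we do. Dai, Blanchard, and Jaillet [9] obtain bounded *welfare* regret without money, using $O(\log T)$ audits. The closest work to ours is by Liu [10], who shows that deferred pay can act as a deposit and sustain the first best after a trial period. That model has one agent, a known cost distribution, and observable work.

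We address two questions:

- First, how much profit does a platform lose when it lacks the ground truth, the type distribution, and any view of types or effort?
- Second, which features of the environment determine this loss?

Our mechanism keeps an account for each worker. In normal operation, it credits the worker's marginal contribution and charges a fee computed from the other workers' reports. Each account is then a random walk that drifts upward under honest play.

The difficulty is that an account can run out, and rewards cannot be negative. Refilling the account would reward shirking, while dismissing the worker could lose a constant in every remaining slot. A large opening balance avoids both problems but costs order $\log T$. We remove this cost with a *recovery* procedure, in which a worker rebuilds his account at exactly zero expected profit. Only honest work makes this a fair deal, and the procedure needs no knowledge of the distribution.

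Several ingredients are known. Normal operation combines Groves payments [11], outcome-contingent transfers [12], unbiased peer surrogates for the truth [13], and yardstick competition [14]. Withholding feedback to strengthen incentives goes back to [15]. Sugaya and Wolitzky [16] give conditions under which it cannot improve the polynomial rate of convergence to efficiency; the gain we find is logarithmic. Scoring rules with a payment floor appear in [17], [18]. To our knowledge, the recovery procedure and the resulting bound are new.

### B. Key Contributions

Our results assume i.i.d. types, risk-neutral workers who do not discount, a known horizon, and a platform that can commit.

- *Bounded regret against the first best*: Suppose that costs lie in a known positive interval, effortless answers have a known accuracy above one half, and the reward cap exceeds a constant. Then total regret is $O(N)$, uniformly over horizons and distributions (Theorem 3).
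- *Exact incentives*: The same honest strategies form an exact equilibrium for every distribution, so workers need not know it either (Theorem 1). In large enough crowds, tie-breaking toward honesty excludes every other outcome (Theorem 2).
- *A scoring rule with exponentially small liability*: We score $n$ tasks so that accuracy is elicited exactly, a shirker gains nothing, and the worker can never lose more than $e^{-\Omega(n)}$ (Lemma 1).
- *Limits of bounded regret*: There are instances with regret $\Omega(\log T)$ if workers learn the true answers, or if effortless answers are uninformative. If costs can be zero, there are instances with regret $\Omega(\sqrt{T/\log T})$ (Theorem 4).

Section II gives the model and Section III the mechanism. Sections IV and V analyze the workers and the platform. Section VI gives the lower bounds, and Section VII concludes. All proofs are in the appendices.

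## II. Model

### A. Workers' Decisions and Payoffs

*1) Workers and Tasks:* There are $N\ge2$ workers and $T\ge2$ slots. Slot $t$ has one task. The true solutions $x_t$ are independent and uniform on $\{-1,1\}$, and nobody observes them.

*2) Worker Types:* We measure accuracy by $a=2p-1$, where $p$ is the probability of being correct. At the start of slot $t$, worker $i$ privately learns his type
$$\theta_{i,t}=(a_{i,t},c_{i,t})\in\Theta=[a_1,1]\times[c_{\min},c_{\max}].$$
Types are i.i.d. across workers and slots, with an arbitrary distribution $F$ that the platform does not know.

*3) Effort and Solution Reporting:* Workers simultaneously choose hidden efforts $e_{i,t}\in\{0,1\}$ at cost $e_{i,t}c_{i,t}$. Worker $i$ then observes
$$x^{\rm est}_{i,t}=x_t\xi_{i,t},\qquad \mathbb E[\xi_{i,t}]=\begin{cases}a_{i,t},&e_{i,t}=1,\\ a_0,&e_{i,t}=0.\end{cases}\tag{1}$$
Given types and efforts, the signs $\xi_{i,t}\in\{-1,1\}$ are independent of each other and of $x_t$. The worker may report any label $y_{i,t}\in\{-1,1\}$.

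The *primitives* $0<a_0<a_1\le1$ and $0<c_{\min}\le c_{\max}$ are public. A *constant* is a number that depends only on them. The worker model of [1] is the case $c_{\min}=c_{\max}$, with $a_0=2p^{\rm low}-1$ and $a_1=2p^{\rm high}-1$.

*4) Worker Payoff:* Worker $i$ receives rewards $R_{i,t}\in[0,R^{\max}]$ and maximizes
$$U_i=\mathbb E\sum_{t=1}^T\big(R_{i,t}-e_{i,t}c_{i,t}\big).\tag{2}$$

### B. Interactions between Workers and Platform

The platform commits to a mechanism. In ours, each slot has three periods:

1) *Period I*: Workers simultaneously report types $\hat\theta_i=(\hat a_i,\hat c_i)\in\Theta$.
2) *Period II*: The platform publishes the reports and announces whom it hires.
3) *Period III*: Workers choose efforts, and all of them, hired or not, submit labels simultaneously.

Our lower bounds allow arbitrary private messages before and after the effort choice.

**Definition 1.** *(Honest Play) A worker is honest if he reports his true type, exerts effort exactly when hired, and submits $y_{i,t}=x^{\rm est}_{i,t}$.*

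After receiving the labels, the platform picks a decision $d_t$ from a finite set and obtains an unobserved value $v(d_t,x_t)\in[0,1]$. Let $V(\boldsymbol\alpha)$ be the best expected value obtainable from conditionally independent labels with accuracies $\boldsymbol\alpha\in[-1,1]^N$. When $v=\mathbb 1\{d=x\}$, it is attained by weighted majority voting.

In each coordinate, $V$ is even and is a maximum of affine functions with slopes in $[-\frac12,\frac12]$. Hence it is convex in each coordinate, and nondecreasing on $[0,1]$.

For a team $S$, let $\alpha^S_k=a_k$ if $k\in S$ and $\alpha^S_k=a_0$ otherwise. Define the team's surplus, the first-best surplus, and worker $i$'s marginal contribution by
$$\begin{gathered}w(S;\boldsymbol\theta)=V(\boldsymbol\alpha^S)-\sum_{k\in S}c_k,\qquad W(\boldsymbol\theta)=\max_Sw(S;\boldsymbol\theta),\\ g_i(\boldsymbol\theta)=W(\boldsymbol\theta)-\max_{S\not\ni i}w(S;\boldsymbol\theta)\in[0,1].\end{gathered}\tag{3}$$
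We write $\bar g_i=\mathbb E\,g_i(\boldsymbol\theta)$.

**Problem 1.** *(Platform's Reward Design Problem) Find a mechanism, independent of $F$, whose equilibrium minimizes*
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\Big(W(\boldsymbol\theta_t)-v(d_t,x_t)+\sum_iR_{i,t}\Big).\tag{4}$$

Let $S_t$ be the set of workers who exert effort in slot $t$. In any Bayesian Nash equilibrium (BNE) of any mechanism,
$$\mathrm{Reg}\ \ge\ \mathbb E\sum_t\big(W(\boldsymbol\theta_t)-w(S_t;\boldsymbol\theta_t)\big)+\sum_iU_i.\tag{5}$$
Every term on the right is nonnegative, since a worker can secure $U_i\ge0$ by never working. This remains true if the platform knows $F$, sees types and efforts, and learns $x_t$ after deciding. The benchmark in (4) therefore bounds the payoff of such a platform too.

## III. Online Crowd Learning Mechanism

We group the slots into $H=\lfloor T/2\rfloor$ *rounds* of two slots. If $T$ is odd, nobody is hired in the last slot. Each worker has a *balance* $X_i$ and a *reserve* $Q_i$. Worker indices are cyclic, so worker $N+1$ is worker 1.

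### A. Normal Rounds

In each slot of a normal round, the platform hires a team $S$ that maximizes $w(S;\hat{\boldsymbol\theta})$, with a fixed tie-breaking rule. Let $\hat{\boldsymbol\alpha}$ be the accuracies implied by $S$ and the reports. The platform uses the decision rule that is optimal for $\hat{\boldsymbol\alpha}$, and then publishes the labels.

Each hired worker $i$ has a *reference* $k$. This is the first unhired worker if there is one, and worker $i+1$ otherwise. Let $\beta_i\in[0,\frac12]$ be the left derivative of $V$ in coordinate $i$ at $\hat{\boldsymbol\alpha}$. Worker $i$'s credit is
$$C_i=\mathbb 1\{i\in S\}\Big[\hat c_i+g_i(\hat{\boldsymbol\theta})+\beta_i\Big(\frac{y_iy_k}{\hat\alpha_k}-\hat a_i\Big)\Big].\tag{6}$$
In a round with slots $t$ and $t+1$, his balance changes by
$$\Delta_i=C_{i,t}+C_{i,t+1}-g_i(\hat\theta_{i+1,t+1},\hat{\boldsymbol\theta}_{-i,t})-g_i(\hat\theta_{i+1,t},\hat{\boldsymbol\theta}_{-i,t+1}).\tag{7}$$
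The last two terms form his *fee*. Each replaces his own report by his neighbor's report from the other slot. When the others are honest, each term has mean $\bar g_i$ and is beyond his control.

### B. Recovery Rounds

Define
$$u(\alpha)=\big((\alpha-a_0)^+\big)^2,\qquad \rho(a,c)=\frac{c}{u(a)},\qquad r_{\max}=\frac{c_{\max}}{u(a_1)}.$$
Thus $\rho\in[c_{\min},r_{\max}]$ on $\Theta$. Worker $i$ has a *price list* of $\ell$ numbers, all initially $r_{\max}$. The list is never reset.

A recovery round for worker $i$ uses only its first slot. Nobody else is hired, and the platform takes a fixed default decision in both slots. Let $r$ be the largest number on the list.

- Worker $i$ is hired if $\rho(\hat\theta_i)\le r$. In that case the *entry* $(r,\hat a_i,z)$, with $z=y_iy_{i+1}$, joins his current *batch*.
- Whether or not he is hired, his reserve is charged the fee
$$\big(r\,u(\hat a_{i+1})-\hat c_{i+1}\big)^+.\tag{8}$$
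- If $\rho(\hat\theta_{i+1})<r$, this ratio replaces one copy of $r$ on the list.

The fee (8) is at most the fall in the sum of the list. A worker's recovery fees therefore total at most $\ell r_{\max}$ over the whole horizon.

Labels stay secret until the batch closes. The batch is then scored by the following rule.

**Lemma 1.** *There are constants $K,\kappa>0$ with the following property. Fix $n\ge1$, prices $\boldsymbol r\in[c_{\min},r_{\max}]^n$, and claims $\hat{\boldsymbol a}\in[a_1,1]^n$. For $\boldsymbol\alpha\in[-1,1]^n$, let $P_{\boldsymbol\alpha}$ be the law of independent signs $z_1,\dots,z_n$ with means $a_0\alpha_s$. There is a score $G:\{-1,1\}^n\to\mathbb R$, measurable in $(\boldsymbol r,\hat{\boldsymbol a})$, such that*

*(i) $\mathbb E_{\boldsymbol\alpha}G\le\sum_sr_su(\alpha_s)$ for every $\boldsymbol\alpha$, with equality at $\boldsymbol\alpha=\hat{\boldsymbol a}$;*

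*(ii) $-Ke^{-\kappa n}\le G\le Kn$;*

*(iii) $P_{\hat{\boldsymbol a}}(G<\kappa n)\le Ke^{-\kappa n}$.*

Property (i) holds for every pattern of effort, exaggeration, and label flipping. An ordinary proper scoring rule satisfies (i), but only by threatening losses of order $n$. Property (ii) makes the possible losses summable over batches of growing size. An empty batch scores zero.

### C. Accounts and Rewards

Set
$$M=\max\Big\{K,\ 2\Big(c_{\max}+2+\frac1{a_0}\Big)\Big\},\qquad Q=\ell r_{\max}+\frac{K}{1-e^{-\kappa}}.\tag{9}$$
Then $|\Delta_i|\le M$. The constant $\ell$ is fixed in Appendix D.

---

**Mechanism 1** Crowd Learning with Recovery

**initialization**: set $X_i\leftarrow M$ and $Q_i\leftarrow Q$ for all $i$, and $m\leftarrow0$;

**for** $\tau=1,\dots,H$ **do**

**Step 1 (Selecting the Round)**: Use the first case that applies.
- If $H-\tau<m+2$, the round is *idle*: nobody is hired.
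- If a batch is open, run a recovery round for its owner.
- If some $X_i<M$, open a batch for the first such $i$ and run a recovery round for him.
- Otherwise, run a normal round and add $\Delta_i$ to each $X_i$.

**Step 2 (Closing a Batch)**: After a recovery round for worker $i$, set $m\leftarrow m+1$. Close the batch if it is his $k$-th batch and has $k$ entries, or if the next round will be idle. On closing, add $G^+$ to $X_i$ and subtract $G^-$ from $Q_i$.

**Step 3 (Paying)**: Pay each worker $\big(X_i-M(H-\tau)\big)^+$ out of his balance. In round $H$, also pay out $Q_i$.

**end for**

---

Here $m$ counts recovery rounds. Once a round is idle, all later rounds are idle. We assume $R^{\max}\ge2M+Q$, which is a constant.

## IV. Worker Decisions

We begin with a single normal slot.

**Proposition 1.** *Fix worker $i$'s type $\theta_i$ and the other reports $\hat{\boldsymbol\theta}_{-i}$. Suppose that whoever serves as his reference $k$ submits an estimate of accuracy $\hat\alpha_k$ unchanged. Then, whatever worker $i$ does,*
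$$\mathbb E[C_i-e_ic_i]\le g_i(\theta_i,\hat{\boldsymbol\theta}_{-i}),$$
*with equality if he is honest.*

The fee removes this contribution in expectation, so an honest worker breaks even in a normal round. He also breaks even in a batch. He therefore has no reason to influence which kind of round comes next.

**Theorem 1.** *Under Mechanism 1, every reward lies in $[0,2M+Q]$, whatever the workers do. For every $F$, honest play is an exact BNE, and it gives each worker $U_i=M+Q$.*

Since the strategies do not depend on $F$, they remain optimal under any belief about $F$.

Agreement rewards usually also have equilibria in which everyone submits the same label. Our mechanism avoids them under a weak preference for honesty, in the spirit of [19]. Call a strategy profile *honesty-favoring* if a worker takes the honest action at every information set where continuing honestly is a best response. Beliefs give unobserved random draws their true conditional law, and attribute concealed moves to the others' strategies.

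**Theorem 2.** *If $Nc_{\min}>1$, every honesty-favoring profile of Mechanism 1 produces honest play with probability one. In particular, so does every honesty-favoring equilibrium.*

The condition ensures that some worker is always unhired. His label does not affect his own payoff, and everyone hired is scored against it. Under majority voting, the same tie-breaking does not remove the common-label equilibrium, because that equilibrium can be strict.

## V. Platform's Regret

The platform loses surplus only outside normal rounds. The main step is to show that such rounds are few.

**Proposition 2.** *Under honest play, the expected number of recovery rounds of each worker is at most a constant.*

Two effects compete. The price list falls over time, so the recovery rounds needed to collect $J$ entries can grow like $e^{O(J/\ell)}$. On the other hand, a worker's total number of entries has an exponential tail whose rate does not depend on $\ell$. A large constant $\ell$ makes the second effect dominate.

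**Theorem 3.** *There is a constant $C$ such that, for all $N\ge2$, $T\ge2$, and distributions $F$ on $\Theta$, the honest equilibrium of Mechanism 1 satisfies*
$$\mathrm{Reg}\le CN.$$

By (5), verification, knowledge of $F$, and observation of all types and efforts are together worth at most $CN$ over the entire horizon.

The estimation goal of [1] follows as well. All $NT$ accuracy reports are truthful. By the Dvoretzky–Kiefer–Wolfowitz inequality [20], their empirical distribution function is uniformly within $\sqrt{\ln(2/\psi)/(2NT)}$ of the true one, with probability at least $1-\psi$.

## VI. Limits of Bounded Regret

Theorem 3 uses concealed feedback, informative effortless answers, and a positive cost floor. None of these can simply be dropped.

**Theorem 4.** *Fix $N$ and $R^{\max}$. The following lower bounds hold for every BNE of every mechanism, even one that knows $F$.*

*(a) Suppose that workers see $x_t$ at the end of slot $t$. If $F$ is supported on $a\le\bar a<1$ and $\bar g_i>0$ for some $i$, then $\mathrm{Reg}=\Omega(\log T)$.*

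*(b) Suppose that $a_0=0$. If $F$ is a point mass whose optimal teams are exactly the singletons, then $\mathrm{Reg}=\Omega(\log T)$.*

*(c) Suppose that $c_{\min}=0<c_{\max}$, $a_1<1$, $N=3$, and $v=\mathbb 1\{d=x\}$. There are two-point distributions $F_T$ for which $\mathrm{Reg}=\Omega(\sqrt{T/\log T})$.*

*In setting (a), if $R^{\max}\ge2M$, a mechanism independent of $F$ attains $O(N\log T)$ in an honest equilibrium.*

Part (a) applies even to identical workers, so the obstacle there is hidden effort alone. An example for part (b) is $v=\mathbb 1\{d=x\}$ with type $(1,\frac14)$. That part shows that the assumption $p^{\rm low}>0.5$ of [1] separates bounded from unbounded regret. We do not prove matching upper bounds for (b) or (c).

## VII. Conclusion

With patient workers and i.i.d. types, a platform without ground truth or a prior can earn the first-best payoff up to a constant per worker. This requires informative effortless answers, a positive cost floor, and some concealment of feedback. The central tool is a recovery procedure that rebuilds a worker's deposit without giving him additional rent.

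Our constants are large, rewards may be deferred for most of the horizon, and we do not protect against workers who collude to overstate their costs. Discounting and persistent differences between workers are natural next questions.

## Appendix A: Proof of Lemma 1

Put
$$\gamma=a_1-a_0,\quad b=r_{\max}\Big(1+\frac4{a_0}\Big),\quad \nu=\frac{c_{\min}\gamma^2}2,\quad \mu=\frac{c_{\min}\gamma}2,\quad \sigma^2=1-a_0^2.$$
Also put $\kappa_0=\nu^2/(8b^2)$, $q=e^{-\kappa_0n}$, and $\bar u(\boldsymbol\alpha)=\sum_sr_su(\alpha_s)$.

*1) A linear score.* Let
$$Y=\sum_sr_s\Big[u(\hat a_s)+u'(\hat a_s)\Big(\frac{z_s}{a_0}-\hat a_s\Big)\Big].$$
Each summand is at most $b$ in absolute value. We claim that
$$\mathbb E_{\boldsymbol\alpha}Y=\bar u(\boldsymbol\alpha)-D(\boldsymbol\alpha),\qquad D(\boldsymbol\alpha)\ge\mu\|\boldsymbol\alpha-\hat{\boldsymbol a}\|_2^2,\qquad D(\hat{\boldsymbol a})=0.\tag{10}$$
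Consider the gap at $\alpha$ between $u$ and its tangent at $\hat a$. If $\alpha\ge a_0$, it equals $(\alpha-\hat a)^2$. Otherwise, with $h=\hat a-a_0\ge\gamma$, it equals
$$2h(\hat a-\alpha)-h^2\ge h(\hat a-\alpha)\ge\gamma(\hat a-\alpha)^2/2.$$
This proves (10).

Take $\kappa=\min\{\kappa_0,\nu\}/2$. For $n$ below any fixed constant, $G=Y$ works once $K$ is large enough. We may therefore assume that $n$ exceeds a sufficiently large constant.

*2) Truncation.* Let $A=\{Y\ge\nu n\}$. Since $\bar u(\hat{\boldsymbol a})\ge2\nu n$, Hoeffding's inequality gives
$$P_{\hat{\boldsymbol a}}(A^c)\le q,\qquad P_{\boldsymbol\alpha}(A)\le q\ \text{ whenever }\bar u(\boldsymbol\alpha)\le\nu n/2.\tag{11}$$
Set $\varepsilon=2(bn+1)q$ and $\Gamma=(Y+\varepsilon)\mathbb 1_{A^c}$. Norms and inner products below are those of $L^2(P_{\hat{\boldsymbol a}})$. We have $\|\Gamma\|\le2bn\sqrt q$.

*3) Correction.* The space $\mathcal A$ of affine functions of $\boldsymbol z$ has the orthonormal basis $1,\phi_1,\dots,\phi_n$, where
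$$\phi_s=(z_s-a_0\hat a_s)/\sigma_s,\qquad \sigma_s^2=1-a_0^2\hat a_s^2\ge\sigma^2.$$
Every $L\in\mathcal A$ satisfies $\max|L|^2\le(1+4n/\sigma^2)\|L\|^2$. By (11), $\langle L\mathbb 1_A,L\rangle\ge\|L\|^2/2$ for large $n$. Hence there is a unique $L\in\mathcal A$ with
$$\langle L\mathbb 1_A,L'\rangle=\langle\Gamma,L'\rangle\quad\text{for all }L'\in\mathcal A.$$
Taking $L'=L$ gives $\|L\|\le2\|\Gamma\|$, so $\max|L|\le1$ for large $n$. Define
$$G=Y+L\ \text{ on }A,\qquad G=-\varepsilon\ \text{ on }A^c.$$
This construction is measurable in $(\boldsymbol r,\hat{\boldsymbol a})$. On $A$ we have $\nu n-1\le G\le bn+1$, so (ii) and (iii) hold.

Moreover, $G-Y=L\mathbb 1_A-\Gamma$ is orthogonal to $\mathcal A$ and has norm at most $6bn\sqrt q$. Orthogonality to constants gives the equality in (i).

*4) The inequality in (i).* Write
$$\frac{dP_{\boldsymbol\alpha}}{dP_{\hat{\boldsymbol a}}}=\prod_s(1+\delta_s\phi_s),\qquad \delta_s=\frac{a_0(\alpha_s-\hat a_s)}{\sigma_s},\qquad \chi=\sum_s\delta_s^2.$$
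By (10), $D(\boldsymbol\alpha)\ge\mu\sigma^2\chi$. There are three cases.

*Case 1: $\chi\le\kappa_0n/2$.* The part of the likelihood ratio orthogonal to $\mathcal A$ has squared norm $\prod_s(1+\delta_s^2)-1-\chi\le\chi^2e^\chi$. By Cauchy–Schwarz, for large $n$,
$$|\mathbb E_{\boldsymbol\alpha}(G-Y)|\le6bn\,e^{-\kappa_0n/4}\chi\le D(\boldsymbol\alpha).$$
Now (10) gives (i).

*Case 2: $\bar u(\boldsymbol\alpha)\le\nu n/2$.* By (11), $\mathbb E_{\boldsymbol\alpha}G\le(bn+1)q-\varepsilon/2=0\le\bar u(\boldsymbol\alpha)$.

*Case 3: neither holds.* Both $\bar u(\boldsymbol\alpha)$ and $D(\boldsymbol\alpha)$ are then at least a positive constant times $n$. Since $G\le Y^++1$ and $Y$ has variance at most $b^2n$,
$$\mathbb E_{\boldsymbol\alpha}G\le(\bar u-D)^++b\sqrt n+1=\bar u-\min\{\bar u,D\}+b\sqrt n+1\le\bar u$$
for large $n$. ∎

## Appendix B: Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1.** If $i$ is not hired, his credit is zero and $g_i\ge0$. If he is also honest, then $g_i=0$ and he incurs no cost.

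Suppose that $i\in S$, and let $\alpha\in\{a_0,a_i\}$ be the accuracy of his estimate. Since $x^{\rm est}_i$ is independent of $\xi_i$,
$$\mathbb E[y_iy_k/\hat\alpha_k]=\mathbb E[y_ix]\le\alpha.$$
Let $W_{-i}=\max_{S'\not\ni i}w(S';\hat{\boldsymbol\theta})$, which does not depend on his report. Since $\beta_i\ge0$ is a subgradient of $V$ in coordinate $i$,
$$\mathbb E[C_i]-e_ic_i\le V(\alpha,\hat{\boldsymbol\alpha}_{-i})-\sum_{j\in S\setminus\{i\}}\hat c_j-e_ic_i-W_{-i}.$$
The first three terms are the surplus at $(\theta_i,\hat{\boldsymbol\theta}_{-i})$ of team $S$ if $e_i=1$, and of team $S\setminus\{i\}$ if $e_i=0$. The right side is therefore at most $g_i(\theta_i,\hat{\boldsymbol\theta}_{-i})$. Honest play makes every inequality tight. ∎

**Proof of Theorem 1.**

*1) Rewards.* Balances stay nonnegative, because a normal round requires $X_i\ge M$.

Reserves also stay nonnegative. Recovery fees total at most $\ell r_{\max}$. A worker's completed batches have sizes $1,2,\dots$, and at most one batch closes early. By Lemma 1(ii), his negative scores total at most $K\sum_{n\ge0}e^{-\kappa n}$.

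Before round $\tau$ we have $X_i\le M(H-\tau+1)$. Step 3 thus pays at most $2M$ from the balance, unless worker $i$'s batch has just closed. In that case, let $m$ be the counter before the round. The batch has at most $m+1$ entries, so $X_i\le M+M(m+1)\le M(H-\tau)$, and Step 3 pays nothing. The reserve adds at most $Q$ in round $H$.

*2) Reduction to blocks.* A *block* is a normal round, an idle round, or the run of rounds belonging to one batch. Both accounts are emptied in round $H$. Hence worker $i$'s realized payoff is $M+Q$ plus the sum, over blocks, of his credits and scores minus his fees and costs.

Suppose that the other workers are honest. Given any history at the start of a block, we show that its expected contribution is at most zero, and is zero if $i$ is honest. There are at most $H$ blocks, so this proves the theorem.

*3) Blocks other than his own batch.* In idle rounds and in other workers' batches, he can only incur costs. In a normal round, Proposition 1 bounds his expected credits minus costs by $2\bar g_i$, with equality under honesty. His expected fee is $2\bar g_i$.

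*4) His own batch.* Condition on everything that he has observed or done just before the batch is scored. In each entry,
$$z=(y_ix_i^{\rm est})\,\xi_i\xi_{i+1}.$$
His estimate is uniform and independent of $(\xi_i,\xi_{i+1})$, and he has seen nothing else that depends on these signs. The $z_s$ are therefore conditionally independent with means $a_0\alpha_s$, where $\alpha_s$ is plus or minus the accuracy of his estimate.

We have $u(\alpha_s)=0$ if he did not exert effort, and $u(\alpha_s)\le u(a_s)$ if he did. Index the rounds of the batch by $j$, with price $r_j$ and true type $(a_j,c_j)$. By Lemma 1(i), his conditional expected score minus costs is at most
$$\sum_j\big(r_ju(a_j)-c_j\big)^+.\tag{12}$$
Equality holds under honesty, because he is then hired exactly when $r_ju(a_j)\ge c_j$.

Both $r_j$ and the event that round $j$ belongs to the batch are determined before that round's types are drawn. The $j$-th term of (12) thus has the same conditional mean as the fee (8). Summing over rounds completes the proof. ∎

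## Appendix C: Proof of Theorem 2

Call an information set of worker $i$ *exceptional* in two cases:

- he is hired in a normal slot and has already deviated in that slot;
- he is in his own batch and has already deviated in that batch.

We show that the honest action is taken at every other information set. We use backward induction on the first round of the block.

Assume the claim for all later blocks. In those blocks the other workers are honest whatever $i$ does, since none of them reaches an exceptional set without first deviating. By Appendix B, the best that $i$ can obtain after the current block is the content of his accounts, and honesty attains it. It therefore suffices to consider his contribution from the current block.

In an idle round or another worker's batch, honesty is a best response at every information set. Hence everyone except the owner is honest throughout a batch. If the owner has not yet deviated, continuing honestly attains the bound (12), so he is honest too.

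Now consider a normal round. Since $Nc_{\min}>1$, the full team has negative surplus under any reports, so every reference is unhired. In the second slot, an unhired worker cannot affect his credit or his fee. He therefore exerts no effort and submits his estimate, whatever he reported. Proposition 1 then applies for arbitrary reports of the others, and makes honesty a best response at every non-exceptional set.

The same argument applies in the first slot. The second-slot reports, which enter the fee, are truthful whatever happens in the first slot. ∎

## Appendix D: Proofs of Proposition 2 and Theorem 3

All workers are honest in this appendix. Let $\lambda=c_{\min}/(2M^2)$, so that $\lambda M\le1$.

**Lemma 2.** *Let a balance start at $X$ and change only through normal rounds and Step 3, during rounds with $H-\tau\ge j$. The probability that it ever lies below $M$ is at most*
$$e^{\lambda M}\Big(e^{-\lambda X}+\frac{e^{-\lambda Mj}}{1-e^{-\lambda M}}\Big).$$

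*Proof.* Let $h$ be the probability that $i$ is hired in a normal slot. By Proposition 1, $\mathbb E\Delta_i$ equals his expected cost in the round, which is at least $2c_{\min}h$.

Each of the four terms in (7) is nonzero with probability at most $h$, because $g_i>0$ forces $i$ into every optimal team. Thus $\mathbb E\Delta_i^2\le4hM^2$. Using $e^{-y}\le1-y+y^2$ for $|y|\le1$,
$$\mathbb Ee^{-\lambda\Delta_i}\le1-2\lambda c_{\min}h+4\lambda^2M^2h=1.$$
Step 3 in round $\tau$ raises $e^{-\lambda X_i}$ by at most $e^{-\lambda M(H-\tau)}$. Hence, measured at the end of round $\tau$,
$$e^{-\lambda X_i}+\sum_{\tau<\tau'\le H-j}e^{-\lambda M(H-\tau')}$$
is a nonnegative supermartingale. The maximal inequality gives the claim. ∎

**Lemma 3.** *Let $B$ be the number of batches opened for worker $i$. There are constants $\eta\in(0,\frac12]$ and $C_2$, independent of $\ell$, with $\mathbb Ee^{\eta B^2}\le C_2$.*

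*Proof.* Condition on the history when his $k$-th batch opens. If the batch closes early, no further batch opens. By Lemma 1(iii), the probability that it is completed with $G<\kappa k$ is at most $Ke^{-\kappa k}$.

In the remaining case his balance is at least $\kappa k$ after closing. Also $m\ge k$ from then on, so every later non-idle round has $H-\tau\ge k$. Apply Lemma 2 with $X\ge\kappa k$ and $j=k$.

Altogether, another batch opens with probability at most $C_1e^{-\kappa_1k}$, where $C_1$ and $\kappa_1>0$ depend only on $K,\kappa,M,\lambda$. Hence
$$P(B>k)\le C_1^ke^{-\kappa_1k(k+1)/2}.$$
Take $\eta=\min\{\kappa_1/4,1/2\}$. ∎

We now fix $\ell=\lceil32/\eta\rceil$.

The kind of each round is chosen before its types are drawn. The type pairs of workers $i$ and $i+1$ in $i$'s successive recovery rounds are therefore i.i.d. Extend this sequence with fresh draws, applying the same pricing rule. Let $J_s$ be the number of hires in its first $s$ terms.

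**Lemma 4.** *For $s\ge\ell$, we have $\mathbb Ee^{-\eta J_s}\le(\ell/s)^{\eta\ell/8}$.*

*Proof.* Represent the two workers' ratios as $\Phi^{-1}(\omega_j)$ and $\Phi^{-1}(\omega'_j)$. Here $\Phi^{-1}$ is the quantile function of $\rho(\theta)$, and all $\omega_j,\omega'_j$ are independent and uniform on $(0,1)$.

Let $\zeta_j=1$ for $j\le\ell$. For $j>\ell$, let $\zeta_j$ be the $\ell$-th smallest of $\omega'_1,\dots,\omega'_{j-1}$, so that the price is $\Phi^{-1}(\zeta_j)$. Put
$$I_j=\mathbb 1\{\omega_j\le\zeta_j\},\qquad I'_j=\mathbb 1\{\omega'_j\le\zeta_j\}.$$
Then $I_j=1$ implies a hire.

Given the past, $I_j$ and $I'_j$ are independent Bernoulli variables with mean $\zeta_j$. Since $1-e^{-2\eta}\ge\eta\ge e^{\eta/2}-1$,
$$\mathbb E\exp\Big(-2\eta\sum_{j\le s}I_j+\frac\eta2\sum_{j\le s}I'_j\Big)\le1.$$
By Cauchy–Schwarz,
$$\mathbb Ee^{-\eta J_s}\le\Big(\mathbb E\exp\Big(-\frac\eta2\sum_{j\le s}I'_j\Big)\Big)^{1/2}.$$

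The relative ranks of an i.i.d. continuous sequence are independent, and the $j$-th is uniform on $\{1,\dots,j\}$ [21]. So the $I'_j$ are independent with means $\min\{1,\ell/j\}$, and these means sum to at least $\ell\ln(s/\ell)$. The bound $1-e^{-\eta/2}\ge\eta/4$ finishes the proof. ∎

**Proof of Proposition 2.** Let $m_i$ be the number of worker $i$'s recovery rounds. If $m_i>s$, then $J_s\le B(B+1)/2\le B^2$. For $s\ge\ell$, Markov's inequality, Cauchy–Schwarz, and Lemmas 3 and 4 give
$$P(m_i>s)\le\mathbb Ee^{\eta(B^2-J_s)/2}\le\sqrt{C_2}\,(\ell/s)^{\eta\ell/16}\le\sqrt{C_2}\,(\ell/s)^2.$$
Summing over $s$ bounds $\mathbb Em_i$ by a constant. ∎

**Proof of Theorem 3.** By (2) and (4),
$$\mathrm{Reg}=\sum_t\mathbb E\Big[W(\boldsymbol\theta_t)-v(d_t,x_t)+\sum_ie_{i,t}c_{i,t}\Big]+\sum_iU_i.$$
A normal slot contributes zero in conditional expectation. Any other slot contributes at most $1+c_{\max}$, since at most one worker is hired.

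With $m=\sum_im_i$ recovery rounds, there are at most $m+2$ idle rounds. So at most $4m+5$ slots are not normal. By Theorem 1,
$$\mathrm{Reg}\le(1+c_{\max})(4\,\mathbb Em+5)+N(M+Q).$$
Proposition 2 bounds this by $CN$. ∎

## Appendix E: Proof of Theorem 4

**Part (a).** Let $\mathcal H_t$ be worker $i$'s information just after he chooses $e_{i,t}$. Let $\Pi_t$ be his realized payoff from slot $t$ onward, and let $\pi_t=\mathbb E[\Pi_t\mid\mathcal H_t]$.

On $\{e_{i,t}=1\}$, let $\pi_t^\pm$ be the expectation of $R_{i,t}+\Pi_{t+1}$ given $\mathcal H_t$ and $\xi_{i,t}=\pm1$. Put $p=(1+a_{i,t})/2$ and $p_0=(1+a_0)/2$. He could skip effort and continue as though he had exerted it. Equilibrium therefore requires
$$\pi_t=p\pi_t^++(1-p)\pi_t^--c_{i,t}\ \ge\ p_0\pi_t^++(1-p_0)\pi_t^-.$$
Thus $\pi_t^+-\pi_t^-\ge c_{i,t}/(p-p_0)$. Since $p_0\ge\frac12\ge p-p_0$, we obtain $\pi_t^-\le\pi_t-c_{\min}$.

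Define a martingale by $Z_1=1$ and
$$Z_{t+1}=\begin{cases}Z_t\,\mathbb 1\{\xi_{i,t}=-1\}/(1-p),&e_{i,t}=1,\\ Z_t,&e_{i,t}=0.\end{cases}$$
Because true solutions are disclosed, $Z_t$ is $\mathcal H_t$-measurable. Since rewards are nonnegative,
$$\mathbb E[Z_{t+1}\Pi_{t+1}]\le\mathbb E[Z_t\Pi_t]-c_{\min}\mathbb E[Z_te_{i,t}].$$
Sum over $t$. Under the measure with density $Z_{T+1}$, he works at most $U_i/c_{\min}\le\mathrm{Reg}/c_{\min}$ times in expectation.

Let $k=2\,\mathrm{Reg}/c_{\min}$. By Markov's inequality, the event that he works at most $k$ times has probability at least $\frac12$ under that measure. On this event $Z_{T+1}\le(2/(1-\bar a))^k$. Its true probability is therefore at least $\frac12((1-\bar a)/2)^k$.

Each slot in which he does not work contributes at least $g_i(\boldsymbol\theta_t)$ to (5). By Hoeffding's inequality, $\sum_tg_i(\boldsymbol\theta_t)\ge T\bar g_i/2$ except with probability $e^{-T\bar g_i^2/2}$.

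Suppose that $\mathrm{Reg}\le\epsilon\ln T$ for a small enough fixed $\epsilon$ and large $T$. Then with probability at least $T^{-1/2}/4$, the realized sum in (5) is at least $T\bar g_i/2-k$. This gives $\mathrm{Reg}=\Omega(\sqrt T)$, a contradiction.

*The upper bound.* For large $T$, start each balance at $M+(\ln T)/\lambda$ and use no reserve. Run normal rounds while all balances are at least $M$ and $H-\tau\ge(\ln T)/(\lambda M)$. Afterward hire nobody, and pay by Step 3 throughout.

The argument of Appendix B applies, because normal rounds need no secrecy. By Lemma 2, some balance falls below $M$ with probability $O(N/T)$. The regret is therefore $O(N\log T)$. For bounded $T$, hire nobody.

**Part (b).** Let $c$ be the common cost. Every team that is not a singleton loses at least some $g>0$. We may assume $\mathrm{Reg}\le gT/2$. By (5), some worker $i$ then works at least $T/(2N)$ times in expectation.

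Since $U_i\ge0$, his total reward $\mathcal R$ has mean at least $cT/(2N)$. Since $\mathcal R\le R^{\max}T$, the event $A=\{\mathcal R\ge cT/(4N)\}$ has probability at least $q=c/(4NR^{\max})$.

Let him deviate by never working, while otherwise acting as if he had made his equilibrium effort choices. Let $P$ and $P'$ be the equilibrium and deviation laws of the record of intended efforts, estimates, messages, and rewards.

If he does not intend to work, the slot has the same conditional law under both. The same is true if he alone intends to work, because the estimates are then independent and uniform under both laws. Any other slot contributes at most $\ln2$ to the Kullback–Leibler divergence, because his estimate under $P'$ is an independent fair sign. By the chain rule and (5),
$$\mathrm{KL}(P\|P')\le(\ln2)\,\mathrm{Reg}/g.$$
Data processing gives $P(A)\ln(1/P'(A))\le\mathrm{KL}(P\|P')+\ln2$. The deviation costs nothing, so
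$$\mathrm{Reg}\ge U_i\ge\frac{cT}{4N}\,2^{-(1+\mathrm{Reg}/g)/q}.$$
Hence $\mathrm{Reg}=\Omega(\log T)$.

**Part (c).** Let $a=a_1$. Simple majority is optimal at both $(a,a,a)$ and $(a_0,a,a)$, and it is strictly more accurate at the former. Fix $c\in(0,c_{\max}]$ small enough that
$$g=V(a,a,a)-V(a_0,a,a)-3c>0.$$
Let $F_T$ give type $(a,c)$ probability $\epsilon=(T\ln T)^{-1/2}$, and type $(a,0)$ the remaining probability.

Each slot in which worker 1 does not work loses at least $g$. Since $U_1\ge0$, his total reward satisfies
$$\mathbb E\mathcal R\ge c\,(\epsilon T-\mathrm{Reg}/g).$$

Let him deviate as follows. He draws fictitious types from $F_T$ and follows his equilibrium strategy for them, but secretly skips effort whenever his true cost is $c$. This costs him nothing, so $\mathbb E'\mathcal R\le U_1\le\mathrm{Reg}$, where $\mathbb E'$ refers to the deviation.

Compare the two laws of play, recording his fictitious types and intended efforts in place of the true ones. They differ only in that intended effort yields accuracy $a-\epsilon(a-a_0)$ under the deviation. The likelihood ratio $\Lambda=dP/dP'$ is thus a product of $T$ factors. Each has conditional mean one and lies in $[1-C'\epsilon,1+C'\epsilon]$ for a fixed $C'$.

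Hoeffding's lemma gives $\mathbb E'\Lambda^k\le\exp(C'^2k^2\epsilon^2T/2)$. Hölder's inequality with $k=\ln T$ then yields
$$\mathbb E\mathcal R=\mathbb E'[\mathcal R\Lambda]\le(R^{\max}T)^{1/k}(\mathbb E'\mathcal R)^{1-1/k}e^{C'^2/2}=O(1+\mathrm{Reg}).$$
Combining the two bounds on $\mathbb E\mathcal R$ gives $\mathrm{Reg}=\Omega(\epsilon T)=\Omega(\sqrt{T/\log T})$. ∎
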